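# How Many Randomly Labeled Images Can a Boosted Hamming Distance Memorize?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Boosted distance metric learning builds a weighted Hamming distance from linear threshold bits, with no limit on their number or weights. A boosted *classifier* with this freedom fits any labels on any set of distinct points. We ask whether a boosted *distance* does the same, and show that it does not. For $n$ randomly labeled points on the unit sphere of $\mathbb R^d$, the optimal value of the normalized boosting objective is

$$\Phi\left(\frac{2\ln n-d\ln 2}{\sqrt d}\right)+o(1),$$

where $\Phi$ is the standard normal distribution function. Memorization therefore passes from complete to negligible at $n=2^{d/2}$. The same law holds for the hinge, logistic, and other convex triplet losses, and its lower bound follows from a theorem about arbitrary point sets in general position. The triplet error behaves differently: it can be driven to zero asymptotically on far larger samples, and it reaches chance only at $n=d^{\Theta(d)}$. Exact fitting fails earlier than both, between $1.154^d$ and $1.2^d$ points.

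**Index Terms**—Distance metric learning, boosting, storage capacity, Hamming distance, random polytopes.

## 1 Introduction

A retrieval system can support a medical decision only if its notion of similarity reflects something real about the images. A small training objective is evidence of this when the learner could not have done equally well on meaningless annotations. It is therefore useful to know how many meaningless annotations a learner can absorb.

### 1.1 Memorization with Unlimited Bits

We study this question for the linear version of BDM, the boosting framework of Yang et al. [1]. Each round of BDM adds one bit, obtained by thresholding a linear function of the features, and gives it a nonnegative weight. The distance between two images is the total weight of the bits on which they differ.

One might expect such a learner to memorize everything eventually. Weighted votes of halfspaces realize every labeling of a finite set, and the number of parameters grows with each round. For a distance, however, the signs of the weights matter. Complementing a bit leaves its contribution unchanged, so one bit cannot be subtracted from another. We show that this restriction alone bounds the capacity, however long boosting runs and however the bits are chosen.

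### 1.2 Three Notions of Fit

Yang et al. consider two objectives, the number of wrongly ordered triples and an exponential surrogate for it. They prefer the surrogate partly out of concern for overfitting. Our results quantify the difference. For random labels on random unit vectors, the capacities are as follows.

| Requirement | Number of points at which it fails |
|---|---|
| Every triple is correctly ordered | between $(2/\sqrt3-o(1))^d$ and $1.2^d$ |
| The convex objective tends to zero | $2^{d/2}$, with an exact limit law |
| The triplet error tends to zero | between $d^{(1/8-o(1))d}$ and $d^{(1+o(1))d}$ |

The second row concerns the objective that BDM minimizes and is our main result. In the other two rows we determine the order of $\ln n$ but not its leading constant.

Section 2 discusses earlier work. Section 3 states the results, and Section 4 applies them to other distributions and to noisy annotations. The longer proofs are in the appendices.

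## 2 Related Work

Measuring capacity with random labels goes back to Cover [2], who showed that a halfspace fits about $2d$ points, with a Gaussian transition. Zhang et al. [3] made the same test standard for large models. Theorem 3.2 is a counterpart of Cover's law for boosted distances. We have not found this question in the literature.

Existing limits on overfitting in metric learning restrict a norm, a dimension, or a margin. Cao et al. [4] treat norm-regularized metrics. Alon et al. [5] show that triplet comparisons of $n$ items embedded in $\mathbb R^m$ have VC dimension $\Theta(\min(nm,n^2))$. Arvanitakis et al. obtain the optimal bound $O(n/\alpha^2)$ under a margin $\alpha$ [6], and show that accuracy on random triplets falls to chance when the embedding dimension is too small [7]. None of these restrictions is present here. Moreover, the embeddings in [5], [6], [7] are not tied to features, so they fit any two-class labeling in one dimension.

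Distances defined by a measure on hyperplanes are classical in the study of Hilbert's fourth problem [8]. They also appear as affine split systems [9] and in binary embedding [10]. Lemma 3.6 is a robust version of the quadrangle inequality for points on a circle, associated with Kalmanson [11]. Realizing an ordering by perturbing an equilateral metric, as we do, is a familiar device in ordinal embedding [12].

Our constructions use edges of random polytopes, whose faces have been studied extensively [13], [14], [15]. The closest result is due to Kaibel and Remshagen [16]: the edge density of a random 0/1 polytope falls from one to zero at $(\sqrt2)^d$ vertices. The easy half of Theorem 3.2 is a spherical version of their observation that most pairs are edges below this size. Face counts do not give the other half, since a bit can cut off any number of points. Indeed, Section 4.2 exhibits sets with vanishing edge density that can be memorized perfectly. For the lower bound we combine the dual view of boosting [17] with Forster's isotropic position [18].

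## 3 The Capacity of Boosted Hamming Distances

### 3.1 Preliminaries

A *linear Hamming distance* on $\mathbb R^d$ is a function

$$D(x,y)=\sum_{t=1}^T\alpha_t\,|f_t(x)-f_t(y)|,\qquad f_t(x)=I[\langle u_t,x\rangle>b_t],$$

where $T$ is finite, $|u_t|=1$, and $\alpha_t\ge0$. This is the form of distance learned in the linear case of [1].

Given points $x_1,\dots,x_n$ with labels $c_i\in\{\pm1\}$, write $D_{ij}=D(x_i,x_j)$. A pair is *similar* if its labels agree and *dissimilar* otherwise. Let $\mathcal T$ be the set of triples $(i,j,k)$ of distinct indices with $c_i=c_k\ne c_j$. Note that $|\mathcal T|\le n^3/4$. Define

$$F(D)=\frac1{|\mathcal T|}\sum_{\mathcal T}\ell(D_{ik}-D_{ij}),\qquad err(D)=\frac1{|\mathcal T|}\sum_{\mathcal T}\psi(D_{ik}-D_{ij}).$$

Here $\psi(z)=I[z>0]+\frac12I[z=0]$, so a tie counts as half an error. The loss $\ell$ is any convex nondecreasing function with $\ell(0)=1$ and $\ell(-\infty)=0$. BDM uses $\ell(z)=e^z$. Let $F^*$ and $err^*$ be the infima over all linear Hamming distances. The choice $D=0$ shows that $F^*\le1$ and $err^*\le1/2$.

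In the *spherical model*, the points are independent samples from the uniform probability measure $\sigma$ on the unit sphere, and the labels are independent fair coins. Both $d$ and $n=n(d)$ tend to infinity. "With high probability" means with probability tending to one.

A *cut* is a set $S\subseteq[n]$ consisting of the indices of the points in a halfspace. Its complement is also a cut. For a matrix $P$, write $P(S)=\sum_{i,j\in S}P_{ij}$. We identify a graph with its adjacency matrix. A bit of unit weight with cut $S$ contributes

$$I[i\in S]+I[j\in S]-2I[i,j\in S]\tag{1}$$

to $D_{ij}$. This gives a convenient way to build distances.

**Lemma 3.1.** *Suppose that every singleton is a cut, as it is for distinct unit vectors. For any cuts $S_t$, weights $\beta_t\ge0$, and real numbers $a_i$, some linear Hamming distance satisfies*

$$D_{ij}=\mathrm{const}+a_i+a_j-\sum_t\beta_tI[i,j\in S_t]\qquad(i\ne j).$$

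To see this, give $S_t$ the weight $\beta_t/2$ and give $\{i\}$ the weight $A+a_i-\sum_{t:\,i\in S_t}\beta_t/2$, with $A$ large enough to make all weights nonnegative.

### 3.2 The Convex Objective

**Theorem 3.2.** *In the spherical model, let $\zeta=(2\ln n-d\ln2)/\sqrt d$. Then $F^*-\Phi(\zeta)\to0$ in probability.*

The proof is in Appendix C. The upper bound shortens each similar pair that can be cut off from all other points. The content of the theorem is that no combination of larger cuts does asymptotically better.

To bound all distances at once, we look for a distribution on triples under which no bit is helpful. By (1), its similar and dissimilar pairs should meet every point with the same total weight. The next lemma shows that approximate balance is enough.

**Lemma 3.3.** *There are absolute constants $\eta_0,C_0>0$ such that the following holds for $0<\eta\le\eta_0$ and $r>0$. Let $P$ and $N$ be symmetric nonnegative matrices with zero diagonal, supported on similar and dissimilar pairs, respectively. Suppose that*

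1. *all their row sums lie in $(1\pm\eta)r$, and both class sizes lie in $(1\pm\eta)n/2$;*
2. *every cut has a side $S$ with $N(S)\ge(1+C_0\eta)P(S)$.*

*Then there is a probability distribution $Q$ on $\mathcal T$ such that $\mathbb E_Q[D_{ik}-D_{ij}]\ge0$ for every linear Hamming distance, and*

$$Q_{ijk}\le(1+C_0\eta)\,\frac{P_{ik}\,(N_{ij}+C_0\eta r/n)}{nr^2}.$$

The proof is in Appendix A. We place $P$ on similar pairs that lie in no small cut. We take $N$ nearly uniform, with a slight preference for pairs that are close after a change of coordinates. On every large cut, this preference outweighs the fluctuations of the labels. The argument needs no assumption on how the points were generated.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon,p\le1$ and $n\ge2$, and put*

$$\eta=\frac{\varepsilon}{Cd^2},\qquad M=\frac{Cd\ln n}{p^2\eta^2}.$$

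*Fix $n$ points in $\mathbb R^d$, no $d+1$ of them on a hyperplane. Suppose that some graph $G$ on $[n]$ satisfies these conditions:*

1. *every degree lies in $(1\pm\eta)pn$;*
2. *$G(S)\le(1+\eta)p|S|^2$ for every cut $S$;*
3. *$G(S)=0$ for every cut with $|S|<M$.*

*Then, for independent fair labels, $F^*\ge p/(1+2\varepsilon)$ with probability at least $1-1/n$.*

The proof is in Appendix B.

### 3.3 The Triplet Error

A convex loss charges heavily for a few badly ordered triples, whereas the error charges each of them only once. This changes the capacity from exponential to superexponential.

**Theorem 3.5.** *In the spherical model, the following limits hold in probability.*

*(a) If $n^{1/d}=o(d^{1/8})$, then $err^*\to0$.*

*(b) If $n^{1/d}/d\to\infty$, then $err^*\to1/2$.*

**Remark 1.** At $n=2^d$, for example, some distance orders almost all triples correctly, although no distance improves the convex objective by more than $o(1)$.

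Part (b) rests on a monotonicity property. Moving a query slightly away from $y$ and toward $z$ rarely increases its preference for $y$, even when all the points are then perturbed adversarially.

**Lemma 3.6.** *Let $x,y,z$ be independent with law $\sigma$, and let $\kappa>0$. There are unit vectors $x^+,x^-$, depending only on $x,y,z,\kappa$, with the following properties.*

*(a) The law of each of $(x^\pm,y,z)$ is within $2\kappa\sqrt d$ of $\sigma^3$ in total variation.*

*(b) For every linear Hamming distance $D$, outside an event of probability $O(\kappa\sqrt d)+e^{-\Omega(d)}$,*

$$D(p,y')-D(p,z')\ge D(q,y')-D(q,z')\tag{2}$$

*holds for all $p,q,y',z'$ within distance $\kappa^2$ of $x^+,x^-,y,z$, respectively. The implied constants are absolute.*

The lemma and the theorem are proved in Appendices D and E.

### 3.4 Exact Fitting

**Theorem 3.7.** *In the spherical model, the following hold with high probability.*

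*(a) If $n\le\beta^d$ for a fixed $\beta<2/\sqrt3$, then every strict ordering of the $\binom n2$ pairs is realized by a linear Hamming distance. In particular, $F^*=err^*=0$.*

*(b) If $n\ge1.2^d$, then every linear Hamming distance has $D_{ik}\ge D_{ij}$ for some triple in $\mathcal T$.*

For (a), we do not need every pair to be an edge of the convex hull. It is enough that every subset has one vertex adjacent to all the others in its own hull. The next lemma gives a deterministic condition for this. Let $\operatorname{vol}(B)$ denote the volume of the parallelepiped spanned by a set $B$ of vectors.

**Lemma 3.8.** *For every $\lambda>\sqrt3/2$ there is an integer $R$ with the following property. Let $Y$ be a finite nonempty set of unit vectors such that $\operatorname{vol}(B)\ge\lambda^{|B|}$ for all $B\subseteq Y$ with $|B|\le R$. Then some point of $Y$ is joined to every other point by an edge of $\operatorname{conv}Y$.*

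The lemma and the theorem are proved in Appendices F and G.

## 4 Applications

### 4.1 Arbitrary Feature Densities

**Corollary 4.1.** *Fix $d$ and any distribution on $\mathbb R^d$ that has a density. For $n$ independent samples with independent fair labels, $F^*\to1$ in probability as $n\to\infty$.*

To prove this, fix $\varepsilon$ and take $p=1$ in Theorem 3.4. Join two indices in $G$ when every cut containing both has at least $M$ elements. Conditions 2 and 3 are then immediate.

Almost every sample is a Lebesgue point at which the density is positive, so the halfspaces containing it have measures bounded away from zero. Choose $a>0$ so that this bound is at least $a$ with probability at least $1-\eta/2$. By uniform convergence over halfspaces [19], with high probability every cut containing such a point has at least $an/2\ge M$ elements. These points are joined to all others, which gives condition 1.

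### 4.2 Sets of Unlimited Capacity

Some assumption on the points is necessary. Take $x_i=(i,i^2,i^3)\in\mathbb R^3$. A quadratic polynomial cuts off any singleton. For $j<i$, a cubic with roots $j\pm\frac13$ and $i-\frac13$ gives a cut that meets $[i]$ exactly in $\{j,i\}$. The construction in Appendix G then realizes every ordering of the pairs, for every $n$. Yet the convex hull has only $O(n)$ edges.

### 4.3 Noisy Annotations

Suppose that random unit vectors carry arbitrary true labels, and that each label is independently replaced by a fair coin with a fixed probability $\gamma>0$. The relabeled points follow the spherical model, and they account for a fraction at least $\gamma^3-o(1)$ of all triples. If $\zeta\to\infty$, Theorem 3.2 gives $F^*\ge\gamma^3-o(1)$.

Thus the objective of linear BDM cannot tend to zero on a large noisy library. The geometric decay in [1, Theorem 3.5] is derived by treating each bit as an unconstrained eigenvector, and it does not extend to this setting.

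## 5 Conclusion and Discussions

A boosted Hamming distance has finite capacity on random data even with unlimited bits. For convex objectives we obtained the exact limit law, centered at $2^{d/2}$ points. Minimizing the error directly permits memorization of $d^{\Theta(d)}$ points, which gives a precise reason to prefer the surrogate. Below $2^{d/2}$ points, the surrogate by itself does not prevent memorization, so regularizers such as the visual pairs of [1] still have a role.

We have not determined the leading constants of $\ln n$ in Theorems 3.5 and 3.7. The lower bounds also concern only linear bits in the given feature space, and do not cover the kernel version of BDM.

## Appendix A: Proof of Lemma 3.3

All implied constants are absolute. Multiply $P$ on each class by a factor $1+O(\eta)$ so that each class has total weight $nr/2$. Call the result $P'$, and let $r_i=(1+O(\eta))r$ be its row sums.

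Choose $\lambda=1-O(\eta)$, with $\lambda\le1$, so that every number $s_i=r_i-\lambda\sum_jN_{ij}$ lies between $\eta r$ and $O(\eta r)$. The matrix $N$ is symmetric and joins only opposite classes. Hence the $s_i$ have the same sum $s\ge\eta rn/4$ on the two classes. Put

$$N'_{ij}=\lambda N_{ij}+I[c_i\ne c_j]\,s_is_j/s.$$

This symmetric matrix has row sums $r_i$, and $N'_{ij}\le N_{ij}+O(\eta r/n)$. If $C_0$ is large and $\eta_0$ is small, every cut has a side $S$ with $N'(S)\ge P'(S)$.

Define $Q_{ijk}=P'_{ik}N'_{ij}/(nr\,r_i)$. This is a probability distribution on $\mathcal T$ that obeys the stated bound, and

$$nr\,\mathbb E_Q[D_{ik}-D_{ij}]=\sum_{i,j}(P'_{ij}-N'_{ij})D_{ij}.$$

By (1) and the equality of the row sums, a bit of weight $\alpha$ contributes $2\alpha(N'(S)-P'(S))\ge0$ to the right side. ∎

## Appendix B: Proof of Theorem 3.4

Since $[n]$ is a cut and $G$ has an edge, $n\ge M$.

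Forster's theorem [18] states the following. If $v_1,\dots,v_n\in\mathbb R^m$, with $n\ge m$, and every $m$ of them are linearly independent, then there is an invertible $A$ for which the vectors $z_i=Av_i/|Av_i|$ satisfy $\frac1n\sum_iz_iz_i^\top=\mathrm{Id}/m$. Apply it to $v_i=(x_i,1)$. Let $\bar z$ be the mean of the $z_i$, and put $\phi_i=(z_i-\bar z)/2$. Then $|\phi_i|\le1$ and $\sum_i\phi_i=0$.

Let $S$ be a cut with $0<\mu=|S|/n\le1/2$. It has the form $\{i:\langle w,z_i\rangle>0\}$ for a unit vector $w$. Let $a$ and $b$ be the averages of $|\langle w,z_i\rangle|$ over $S$ and its complement. The average of $\langle w,z_i-\bar z\rangle$ over $S$ is

$$(1-\mu)(a+b)\ge\frac{\mu a+(1-\mu)b}2\ge\frac1{2n}\sum_i\langle w,z_i\rangle^2=\frac1{2(d+1)}.$$

Therefore

$$\Big|\sum_{i\in S}\phi_i\Big|^2\ge\frac{|S|^2}{64d^2}.\tag{3}$$

Now define

$$P_{ik}=p^{-1}G_{ik}\,I[c_i=c_k],\qquad N_{ij}=(1+\varepsilon\langle\phi_i,\phi_j\rangle)\,I[c_i\ne c_j].$$

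The expected row sums of $P$ lie in $(1\pm\eta)n/2$, and those of $N$ lie in $[n/2-1,n/2]$. By Hoeffding's inequality, all row sums and both class sizes lie in $(1\pm2\eta)n/2$, except with probability $O(n)e^{-\eta^2p^2n/32}$.

For a cut with $M\le|S|\le n/2$, condition 2 and (3) give

$$\mathbb EP(S)\le(1+\eta)\frac{|S|^2}2,\qquad \mathbb EN(S)\ge\Big(1+\frac{C\eta}{64}\Big)\frac{|S|^2}2-|S|.$$

Both sums depend on $|S|$ labels, and changing one label changes either sum by at most $4|S|/p$. By the bounded differences inequality [20], each is within $\eta|S|^2/4$ of its mean except with probability $2e^{-\eta^2p^2M/128}$. There are at most $2n^d$ cuts [2]. For large $C$, all these events therefore hold together with probability at least $1-1/n$.

On this event, $N(S)\ge(1+2C_0\eta)P(S)$ for every cut with $|S|\le n/2$. This includes the cuts with $|S|<M$, for which $P(S)=0$. Apply Lemma 3.3 with $2\eta$ in place of $\eta$ and $r=n/2$. It gives

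$$Q_{ijk}\le\frac{4(1+2\varepsilon)}{pn^3}\le\frac{1+2\varepsilon}{p|\mathcal T|}.$$

Since $\ell$ is nonnegative, nondecreasing, and convex, every $D$ satisfies

$$1=\ell(0)\le\ell\big(\mathbb E_Q[D_{ik}-D_{ij}]\big)\le\mathbb E_Q\,\ell(D_{ik}-D_{ij})\le\frac{1+2\varepsilon}pF(D).\qquad∎$$

## Appendix C: Proof of Theorem 3.2

We first record three facts about spherical caps.

*Measure.* A cap $H$ of angular radius $\varphi\le\pi/2$ satisfies the standard bounds

$$(2\pi d)^{-1/2}\sin^{d-1}\varphi\le\sigma(H)\le\sin^{d-1}\varphi.\tag{4}$$

*Pairs in a cap.* For $H=\{x:\langle u,x\rangle\ge h\}$, let $J_H(\tau)$ be the probability that a uniformly random pair with inner product $\tau$ lies in $H$. We may instead fix the pair and choose $u$ at random. Condition on the length of the projection of $u$ onto the plane of the pair. The two membership conditions then restrict its direction to two arcs of a common length $L$, whose centers are $\arccos\tau$ apart. Hence $J_H$ is nondecreasing. If $h\ge0$, then $L\le\pi$ and

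$$J_H(\tau)=\mathbb E(L-\arccos\tau)_+/(2\pi).\tag{5}$$

*Brackets.* For large $n\ge d$, there is a family $\mathcal H$ of $n^{O(d)}$ caps such that every cap lies between two members $H_1\subseteq H_2$ with $\sigma(H_2\setminus H_1)\le n^{-2}$. To obtain it, discretize $u$ and $h$ at scale $n^{-4}$, and use the fact that $\langle u,x\rangle$ has density at most $\sqrt d$.

By passing to subsequences, assume that $\zeta\to\zeta_0\in[-\infty,\infty]$. Fix a real number $g$ and put $\tau=g/\sqrt d$. Then

$$p:=\Pr(\langle x_1,x_2\rangle\le\tau)\to\Phi(g).$$

The smallest cap containing a pair with inner product $\tau$ has $\sin^2\varphi=(1-\tau)/2$. By (4), its measure $A$ satisfies

$$\ln(nA)=\tfrac12(\zeta-g)\sqrt d+O(\ln d).\tag{6}$$

**Upper bound.** Apply Lemma 3.1 with $a_i=0$ and weight $\beta$ on every similar pair that is a cut. Then $D_{ik}-D_{ij}$ equals $-\beta$ if $\{i,k\}$ is a cut, and zero otherwise. Letting $\beta\to\infty$ shows that $F^*$ is at most the fraction of triples for which $\{i,k\}$ is not a cut.

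Take $g>\zeta_0$, so that $nA\to0$. A pair with inner product above $\tau$ has a third point in its smallest cap with probability at most $nA$. By Markov's inequality, such pairs affect $o(n^3)$ triples with high probability. By Chebyshev's inequality, with high probability $|\mathcal T|=(1+o(1))n^3/4$ and a fraction $p+o(1)$ of the triples have $\langle x_i,x_k\rangle\le\tau$. Thus $F^*\le\Phi(g)+o(1)$.

**Lower bound.** Take $g<\zeta_0$ and fix $\varepsilon>0$. Let $G$ join the pairs with inner product at most $\tau$, and let $\eta,M$ be as in Theorem 3.4. By (6), $nA\ge e^{\Omega(\sqrt d)}$. Also $\ln n\le\ln(nA)+d$ for large $d$. Hence $M=O(d^5\ln n)=o(nA)$. The degrees of $G$ are binomial, so condition 1 holds with high probability.

Let $H\in\mathcal H$ have measure at least $A/2$, and let $S_H$ be its cut. Chernoff's inequality gives

$$|S_H|\in(1\pm\eta/20)\,n\sigma(H).$$

Given $S_H$, its points are independent and uniform in $H$. Since $J_H$ is nondecreasing, two of them are adjacent with probability at most $p$. The bounded differences inequality then gives

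$$G(S_H)\le(1+\eta/2)\,p|S_H|^2.$$

Each estimate fails with probability $\exp(-\Omega(\eta^2p^2nA))$. Because $M=o(nA)$, both hold for all such $H$ with high probability.

Now let $S$ be any cut with $G(S)>0$. Its cap has measure at least $A$, so the estimates apply to its brackets $H_1,H_2$. They give $|S|\ge|S_{H_1}|\ge nA/4\ge M$ and $|S_{H_2}|\le(1+\eta/8)|S|$. Consequently

$$G(S)\le G(S_{H_2})\le(1+\eta)p|S|^2.$$

Conditions 2 and 3 follow, and the points are almost surely in general position. Theorem 3.4 gives $F^*\ge p/(1+2\varepsilon)$ with high probability.

Finally, let $g\to\zeta_0$ in both bounds and let $\varepsilon\to0$. When $\zeta_0$ is infinite, the remaining bound follows from $0\le F^*\le1$. ∎

## Appendix D: Proof of Lemma 3.6

For fixed $y,z$, define

$$W(x)=a(z-x)-b(y-x),\qquad a=1-\langle x,y\rangle,\quad b=1-\langle x,z\rangle.$$

This field is tangent to the sphere, because $\langle W(x),x\rangle=-ab+ba=0$. Let $\Psi_t$ be its flow, and put $x^\pm=\Psi_{\pm\kappa}(x)$. The field and its derivative have norms bounded by absolute constants, so

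$$|x^\pm-x\mp\kappa W(x)|=O(\kappa^2).$$

**(a)** The derivative of $W$ is $yz^\top-zy^\top+(b-a)\mathrm{Id}+x(y-z)^\top$. Its trace on the tangent space is $\operatorname{div}W=(d-1)\langle x,y-z\rangle$. For smooth $h$ with $|h|\le1$,

$$\Big|\frac{\mathrm d}{\mathrm dt}\int h\circ\Psi_t\,\mathrm d\sigma\Big|=\Big|\int(h\circ\Psi_t)\operatorname{div}W\,\mathrm d\sigma\Big|\le2\sqrt d.$$

Integrating over $t$ proves (a).

**(b)** We may assume that $\kappa$ is below a small absolute constant and that $d$ is large. Put $o=(y+z)/2$ and $v=(z-y)/2$. Except with probability $e^{-\Omega(d)}$, we have $a,b\ge1/2$ and

$$0.45\le|o|^2\le0.55,\qquad|\langle x,o\rangle|\le0.05.\tag{7}$$

Consider a bit $f=I[\lambda>0]$ of weight $\alpha$, where $\lambda$ is affine with unit gradient $u$. Its contribution to the left side of (2) minus the right side is

$$2\alpha\,(f(p)-f(q))\,(f(z')-f(y')).\tag{8}$$

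Write $\Lambda=\langle u,W(x)\rangle=a\lambda(z)-b\lambda(y)+(b-a)\lambda(x)$. Then

$$\lambda(p)=\lambda(x)+\kappa\Lambda+O(\kappa^2),\qquad\lambda(q)=\lambda(x)-\kappa\Lambda+O(\kappa^2).\tag{9}$$

Suppose that (8) is negative. After changing the sign of $\lambda$ if necessary, $\lambda(z')\ge0\ge\lambda(y')$ and $\lambda(p)\le0\le\lambda(q)$. By (9), $|\lambda(x)|+\kappa\Lambda\le O(\kappa^2)$. Substituting for $\Lambda$ gives

$$(1-2\kappa)|\lambda(x)|+\tfrac\kappa2\big(|\lambda(y)|+|\lambda(z)|\big)=O(\kappa^2).$$

So, for an absolute constant $C_1$,

$$|\lambda(x)|\le C_1\kappa^2,\qquad|\lambda(o)|\le C_1\kappa.\tag{10}$$

Call a bit *critical* if it satisfies (10). Only critical bits can contribute negatively, and being critical depends on $(x,o)$ alone.

Next suppose that a bit is critical and $|\langle u,v\rangle|\ge C_2\kappa$, where $C_2$ is a sufficiently large constant. By symmetry, take $\langle u,v\rangle>0$. Then $\lambda(z)$ and $-\lambda(y)$ are at least $(C_2-C_1)\kappa$, and $\Lambda\ge(C_2-C_1)\kappa-2C_1\kappa^2$. It follows that $\lambda(z')>0>\lambda(y')$ and, by (9), that $\lambda(p)>0>\lambda(q)$. Thus (8) equals $2\alpha$. Hence (2) holds whenever bits of this kind carry at least half of the critical weight.

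Condition on $(x,o)$ satisfying (7). This fixes the critical bits, while $v$ is uniform on a sphere of radius at least $2/3$ in $o^\perp$. For a critical bit, write $u=u_0\,o/|o|+u_\perp$ with $u_\perp\perp o$. By (7) and (10),

$$2C_1\kappa\ge|\langle u,x-o\rangle|\ge|u_0|/2-|u_\perp|.$$

For small $\kappa$ this forces $|u_\perp|\ge1/4$. Therefore $|\langle u,v\rangle|<C_2\kappa$ has conditional probability $O(\kappa\sqrt d)$. By Markov's inequality, the bits with this property carry more than half of the critical weight with probability $O(\kappa\sqrt d)$. ∎

## Appendix E: Proof of Theorem 3.5

**(a)** Fix $g>0$ and put $w=g/\sqrt d$. Call a pair *typical* if its inner product lies in $[-w,w]$. Apply Lemma 3.1 with $a_i=0$ and unit weight on the smallest cap of each typical similar pair. A triple is then correctly ordered if its similar pair is typical and its dissimilar pair lies in none of these caps.

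Suppose that a typical pair $\{i,j\}$ lies in the smallest cap of a different typical pair $\{k,l\}$. Put $m=x_i+x_j$ and $m'=x_k+x_l$. The cap is $\{x:\langle x,m'\rangle\ge|m'|^2/2\}$, so $\langle m,m'\rangle\ge|m'|^2$. Hence

$$|m-m'|^2\le|m|^2-|m'|^2\le4w.$$

If the pairs are disjoint, the direction of $m'$ is uniform and independent of $m$, and it must lie within angle $\arcsin\sqrt{4w}$ of $m$. If they share an index, say $k=i$, the same is true of $x_l$ and $x_j$. In either case (4) bounds the probability by $(4w)^{(d-1)/2}$.

The hypothesis gives $n^2(4w)^{(d-1)/2}\to0$. By Markov's inequality, only $o(n^2)$ typical pairs lie in the cap of another typical pair, with high probability. The triples whose similar or dissimilar pair is atypical form a fraction at most $4\Phi(-g)+o(1)$. So $err^*\le4\Phi(-g)+o(1)$, and we let $g\to\infty$.

**(b)** Fix $\varepsilon>0$, and put $\kappa=\varepsilon/\sqrt d$ and $\delta=\kappa^2$. Partition the sphere into the Voronoi cells of a maximal $\delta/2$-separated set. Each cell has diameter at most $\delta$ and, by (4), measure at least $(\delta/8)^d$.

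The hypothesis gives $n(\delta/8)^d\ge e^d$ for large $d$. By Chernoff's inequality, with high probability every cell contains $1+o(1)$ times its expected number of points from each class. Fix such a sample, and then fix any $D$.

For a unit vector $x$, let $\pi_\pm(x)$ be the index of a uniformly chosen point of class $\pm1$ in the cell of $x$. If $x$ has law $\sigma$, then $\pi_\pm(x)$ is within $o(1)$ of uniform on its class in total variation. Draw the vectors of Lemma 3.6 and, with independent choices, put

$$i=\pi_+(x^+),\qquad i'=\pi_-(x^-),\qquad k=\pi_+(y),\qquad j=\pi_-(z).$$

With probability $1-O(\varepsilon)-o(1)$, (2) gives $D_{ik}-D_{ij}\ge D_{i'k}-D_{i'j}$. Since $\psi$ is nondecreasing and $\psi(z)+\psi(-z)=1$, this implies

$$\psi(D_{ik}-D_{ij})+\psi(D_{i'j}-D_{i'k})\ge1.$$

By Lemma 3.6(a), the triple $(i,j,k)$ is within $O(\varepsilon)+o(1)$ of uniform on the members of $\mathcal T$ whose first label is positive. The same holds for $(i',k,j)$ and the members whose first label is negative. Each of these sets is a fraction $1/2+o(1)$ of $\mathcal T$. Taking expectations gives $err(D)\ge1/2-O(\varepsilon)-o(1)$, uniformly in $D$. ∎

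## Appendix F: Proof of Lemma 3.8

Put $s=\sqrt3/2$, and choose $R\ge2$ with $(\lambda/s)^{R-1}>4/3$. If $|B|\le R$ and

$$\operatorname{vol}(B)\le s^{|B|-2},\tag{11}$$

then the hypothesis forces $|B|\le R-2$. Thus any process that starts from a pair, adds one or two points at a time, and preserves (11) must stop. Every set it considers is linearly independent and has volume at least $s^{|B|}$.

Suppose, for a contradiction, that every point of $Y$ belongs to a nonedge of $\operatorname{conv}Y$. We construct such a process that never stops.

A *state* $(B,u,h)$ consists of a linearly independent set $B\subseteq Y$, a unit vector $u$ in $E=\operatorname{span}B$, and a number $h>0$. We require that $0\le\langle u,\cdot\rangle\le h$ on $B$, and that the value $h$ is attained at both ends of a nonedge contained in $B$. A nonedge $\{x,y\}$ at angle $2\varphi$ gives an initial state, with $u$ parallel to $x+y$ and $h=\cos\varphi$.

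In every state, some $x\in Y\setminus B$ has $\theta:=\langle u,x\rangle\ge h$. Otherwise $u$ would expose a face of $\operatorname{conv}Y$ that is a simplex containing the nonedge, which is impossible. Write the component of $x$ orthogonal to $E$ as $re$, where $|e|=1$ and $0<r\le\sqrt{1-\theta^2}$. Put

$$\rho=\sqrt{r^2+(\theta-h)^2},\qquad u'=\frac{ru-(\theta-h)e}\rho,\qquad h'=\frac{rh}\rho\le h.$$

Then $(B\cup\{x\},u',h')$ is again a state. We call this step a *tilt*. It multiplies $\operatorname{vol}(B)$ by $r$, the ratio $\operatorname{vol}(B)/h$ by $\rho$, and the ratio $\operatorname{vol}(B)/h^2$ by $\rho^2/r$.

**Step 1: every nonedge has inner product at most $-5/13$.** Start from its initial state, and tilt as long as $h\ge1/2$. Each tilt has $r\le s$, so (11) is preserved and the process ends. Also $s^{|B|+1}\le r\operatorname{vol}(B)$, which gives $r\ge s^3$. Therefore

$$\rho^2\le r^2+\big(\sqrt{1-r^2}-\tfrac12\big)^2=\tfrac54-\sqrt{1-r^2}\le sr.$$

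The last inequality holds at $r=s^3$ and $r=s$, and between them by concavity of $sr+\sqrt{1-r^2}$.

So each tilt multiplies $\operatorname{vol}(B)/h^2$ by at most $s$. This ratio starts at $2\tan\varphi$. At the end $h<1/2$, so it is at least $4s^{|B|}$. Hence $\tan\varphi\ge2s^2=3/2$, which means $\cos2\varphi\le-5/13$.

**Step 2: an invariant that can always be continued.** Let $\gamma(h)=2h\sqrt{1-h^2}$. We maintain

$$\operatorname{vol}(B)\le s^{|B|-2}\gamma(h).\tag{12}$$

This holds initially and implies (11). Since $\operatorname{vol}(B)\ge s^{|B|}$, it also implies $h\ge3/8$. Any tilt with $\rho\le s$ preserves (12), because $h'\le h$. Choose $x$ as above, and let $\{x,y\}$ be a nonedge.

*Case 1: $h\ge1/2$.* Here $\rho^2\le1-2\theta h+h^2\le1-h^2\le s^2$, so we tilt.

*Case 2: $h<1/2$ and $y\in B$.* Write the projection of $x$ onto $E$ as $\theta u+w$, with $w\perp u$. Since $\langle u,y\rangle\ge0$, Step 1 gives $|w|\ge5/13$. Hence

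$$\rho^2\le1-h^2-|w|^2\le1-\tfrac9{64}-\tfrac{25}{169}<s^2,$$

and again we tilt.

*Case 3: $h<1/2$ and $y\notin B$.* Let $B'=B\cup\{x,y\}$. Since $\gamma(h)\sqrt{1-h^2}=2h(1-h^2)\le s^2$, it suffices to find a state on $B'$ whose height $h'$ satisfies

$$\operatorname{vol}(B')/\operatorname{vol}(B)\le\gamma(h')\sqrt{1-h^2}.\tag{13}$$

Let $\bar x,\bar y$ be the projections of $x,y$ onto the orthogonal complement of $E\cap u^\perp$. Let $mu'$ be the point nearest the origin on the line through them, with $m>0$ and $|u'|=1$. Write $\bar x=mu'+\xi v$, where $v$ is a unit direction of the line and $0\le\xi\le1$. The length $L=|\bar x-\bar y|$ is at most $2\sqrt{1-m^2}$.

Suppose first that $\langle u',u\rangle\ge0$. On $B$ we have $\langle u',\cdot\rangle=\langle u',u\rangle\langle u,\cdot\rangle$, and on $x,y$ the value is $m$. So $u'$ defines a state with $h'=\max(m,\langle u',u\rangle h)$. Since $h<1/2$, we have $\gamma(h')\ge\gamma(m)$. Since $\langle u,\bar x\rangle\ge h$,

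$$\frac{\operatorname{vol}(B')}{\operatorname{vol}(B)}=mL\cdot\operatorname{dist}\big(u,\operatorname{span}\{\bar x,\bar y\}\big)\le\gamma(m)\sqrt{1-h^2}.$$

This proves (13).

Suppose instead that $\langle u',u\rangle<0$. Then $h\le\langle u,\bar x\rangle\le\xi\langle u,v\rangle$, so $\langle u,v\rangle\ge h$. The projections of $x,y$ onto $E^\perp$ are therefore at most $L\sqrt{1-h^2}$ apart. Let $h'u''$ be the point nearest the origin on the line through these projections, where $|u''|=1$ and $0<h'\le m$. The functional $\langle u'',\cdot\rangle$ vanishes on $B$ and equals $h'$ on $x,y$, so it defines a state. Moreover,

$$\frac{\operatorname{vol}(B')}{\operatorname{vol}(B)}\le h'L\sqrt{1-h^2}\le\gamma(h')\sqrt{1-h^2}.$$

The process continues in every case, which is the required contradiction. ∎

## Appendix G: Proof of Theorem 3.7

**(a)** Choose $\lambda$ with $\sqrt3/2<\lambda<1/\beta$, and take $R$ from Lemma 3.8. For $m\le R$, the squared volume of $m$ random unit vectors is a product of independent $\mathrm{Beta}(\frac{d-j}2,\frac j2)$ variables, $1\le j<m$. Writing $\mathrm B$ for the beta function,

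$$\mathbb E\operatorname{vol}^{-(d-m)}=\prod_{j=1}^{m-1}\frac{\mathrm B(\frac{m-j}2,\frac j2)}{\mathrm B(\frac{d-j}2,\frac j2)}=d^{O(1)}.$$

By Markov's inequality, some $m$ sample points have volume below $\lambda^m$ with probability at most $(\beta\lambda)^{md}d^{O(1)}\to0$. So with high probability Lemma 3.8 applies to every nonempty subset of the sample.

Repeatedly remove a point adjacent to all remaining points, and number the points in reverse order of removal. For all $j<i$ there is then a cut $S_{ji}$ with $S_{ji}\cap[i]=\{j,i\}$.

Prescribe arbitrary real values for the pairs, and use Lemma 3.1 with these cuts. We choose the parameters for $i=1,2,\dots,n$ in turn. At stage $i$, take $a_i$ so large that, ignoring the additive constant, every pair $\{j,i\}$ with $j<i$ is at or above its prescribed value. Then choose the weight of $S_{ji}$ to bring that pair down to its value. This cut contains no other pair from $[i]$, so values already set do not change. The resulting distance equals the prescribed values plus a constant.

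**(b)** By discarding points, assume that $n=\lceil1.2^d\rceil$. Put $\Delta=d^2$, and choose $\tau$ with $\Pr(\langle x_1,x_2\rangle\ge\tau)=\Delta/n$. By (4), $\tau\to\sqrt{11}/6>1/2$.

Let $P$ be the graph of similar pairs with inner product at most $-\tau$. Let $N$ be the graph of dissimilar pairs with inner product at least $\tau$. Fix a small constant $\eta$. Except with probability $e^{-\Omega(d^2)}$, all degrees lie in $(1\pm\eta)\Delta/2$ and both class sizes lie in $(1\pm\eta)n/2$. It remains to verify condition 2 of Lemma 3.3.

Every cut has a side $S=S_H$ with $H=\{x:\langle u,x\rangle\ge h\}$ and $h\ge0$. If $h^2>(1-\tau)/2$, then $P(S)=0$. Otherwise we compare the means for a fixed $H$:

$$\mathbb EN(S_H)\ge\tfrac12(n-1)\Delta\,J_H(\tau),\qquad\mathbb EP(S_H)\le\tfrac12(n-1)\Delta\,J_H(-\tau).$$

For $L\le\pi$ we have $(L-\pi/3)_+\ge2(L-2\pi/3)_+$. Thus (5) gives $\mathbb EN(S_H)\ge2\,\mathbb EP(S_H)$.

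The first mean is exponentially large. The projection $w$ of a random unit vector onto a plane has density $\frac{d-2}{2\pi}(1-|w|^2)^{(d-4)/2}$. The quantity $J_H(\tau)$ is the integral of this density over a wedge whose apex has squared norm $2h^2/(1+\tau)\le(1-\tau)/(1+\tau)$. Integrating near the apex gives

$$J_H(\tau)\ge\Big(\frac{2\tau}{1+\tau}\Big)^{d/2}e^{-o(d)}.$$

Since $1.44\cdot2\tau/(1+\tau)>1.025$ for large $d$, we obtain $\mathbb EN(S_H)\ge1.01^d$.

Finally, we show that both counts are close to their means for all caps. Fix $H\in\mathcal H$ and one of the two graphs. Let $Z$ be the largest number of edges in a subgraph on $S_H$ with maximum degree at most $\Delta$. When the degree bounds hold, $2Z$ is the count in question, and the two means differ by $o(1)$.

Deleting a point decreases $Z$ by an amount between zero and its degree in an optimal subgraph. These decreases are thus at most $\Delta$ each and at most $2Z$ in total. For functions of independent variables with these two properties, the self-bounding inequality of McDiarmid and Reed [21] gives

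$$\Pr(|Z-\mathbb EZ|\ge a)\le2\exp\Big(-\frac{a^2}{4\Delta(\mathbb EZ+a)}\Big).$$

Take $a=\eta\,\mathbb EZ+d^6$. The bound is $e^{-\Omega(d^4)}$, while $|\mathcal H|=e^{O(d^2)}$. The counts are monotone in the cap, and the means for two brackets differ by at most two. Hence, with high probability, both counts for every cap equal their means up to a factor $1\pm\eta$ and an additive $O(d^6)$.

It follows that $N(S)\ge\frac32P(S)$ on the chosen side of every cut. Lemma 3.3 now gives $\mathbb E_Q[D_{ik}-D_{ij}]\ge0$ for every $D$, so some triple has $D_{ik}\ge D_{ij}$. ∎
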